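\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\RB}{\mathbb{R}}

\title{A Short Convergence Proof for\\ Stagewise Enlargement of Batch Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent~(SGD) needs far fewer parameter updates when its batch size grows during training. Zhao, Xie and Li made this precise for stagewise enlargement of batch size~(SEBS): under weak quasi-convexity and the Polyak-{\L}ojasiewicz condition, a fixed number of penalized SGD updates per stage gives a geometrically decaying training error. In this paper, we give a simpler proof of their convergence theorem, with the same algorithm, parameter ranges and constants. An exact gradient step lowers the squared distance to the optimum by a multiple of the training error, while sampling and the penalty together raise it by at most a constant. One sum of these two facts bounds a whole stage. No proximal-gradient estimate is needed, and the sum includes the final iterate, which the algorithm may return but the original proof leaves out. We also give a short proof of the accompanying stability bound when the enlargement ratio is at least $9/4$.
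\end{abstract}

\section{Introduction}
Given training instances $\xi_1,\ldots,\xi_n$ and a loss $f$, empirical risk minimization asks for a model parameter $\w$ solving
\begin{align}\label{eq:erm}
  \min_{\w\in\RB^d} F(\w)=\frac1n\sum_{i=1}^n f(\w;\xi_i).
\end{align}
Mini-batch SGD for~(\ref{eq:erm}) has two costs. Its \emph{computation complexity} counts gradient evaluations, and its \emph{iteration complexity} counts parameter updates.

Stagewise methods restart SGD with less noise in each stage. \citet{hazan} and \citet{yuan} reduce the noise through the learning rate, and the latter also add a quadratic penalty centered at the start of the stage. \citet{zhao} show that the batch size can do the same job. Their main theorem implies that their method, SEBS, reaches training error $\epsilon$ with computation complexity $\mathcal{O}(1/\epsilon)$ and iteration complexity $\mathcal{O}(\log(1/\epsilon))$.

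The proof in \citet[Appendix A.1]{zhao} treats each update as a proximal step. It combines the optimality condition of that step with the three-point identity, the gradient inequality for the penalty and Young's inequality, and then carries the penalty values through a re-indexed sum. It also has a small gap. In a stage of $M$ updates it bounds the average error of $\w_1,\ldots,\w_M$, whereas the output is drawn from $\w_2,\ldots,\w_{M+1}$.

We know of no other proof of this theorem, but several analyses come close. \citet[Theorem 4.1]{gower} treat weakly quasi-convex functions by the classical expansion of the squared distance, without a penalty and for the iterates $\w_1,\ldots,\w_M$. \citet[Theorem 3.3]{jin} reaches $\w_2,\ldots,\w_{M+1}$, again without a penalty, at the price of a second recursion for function values and extra error terms. Building on \citet{neu}, \citet[Lemma 3.2]{alacaoglu} view penalized SGD as the iteration of \citet{halpern}. They study convex constrained problems under a weaker noise assumption, and their proof also uses an optimality condition and Young's inequality.

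In this paper, we combine the classical expansion with Halpern's form of the update. Neither ingredient is new. The simplification comes from applying them separately, on the two sides of an exact gradient step. Our contributions are the following:
\begin{itemize}
  \item We prove the convergence theorem of \citet{zhao} at full strength. All the proximal estimates listed above are replaced by one use of the convexity of $\|\cdot\|^2$, and the penalty values never appear.
  \item The same sum covers all $M+1$ iterates of a stage, so the gap closes with no additional estimate and no change of constants.
  \item As a complement, we prove their stability bound by a union bound when the enlargement ratio is at least $9/4$, and remove its second term.
\end{itemize}
Complete proofs are in Appendix~\ref{app}. They do not rely on any result of the works above.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $\w^*$ for the optimum of~(\ref{eq:erm}), and $\Delta(\w)=F(\w)-F(\w^*)$ for the training error. As in \citet{zhao}, the optimum is taken to be unique; Remark~\ref{rem} relaxes this. The assumptions below are theirs, except that we need smoothness only of $F$.\footnote{The square in Assumption~\ref{as:var} is missing from their statement, but it is what their proof uses.}

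\begin{assumption}\label{as:var}
Bounded variance ($\sigma>0$): $\frac1n\sum_{i=1}^n\|\nabla f(\w;\xi_i)-\nabla F(\w)\|^2\le\sigma^2$ for all $\w$.
\end{assumption}
\begin{assumption}\label{as:smooth}
Smoothness ($L>0$): $\nabla F$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:wqc}
Weak quasi-convexity ($\alpha>0$): $\nabla F(\w)^T(\w-\w^*)\ge\alpha\Delta(\w)$ for all $\w$.
\end{assumption}
\begin{assumption}\label{as:pl}
Polyak-{\L}ojasiewicz~(PL) condition ($\mu>0$): $\|\nabla F(\w)\|^2\ge2\mu\Delta(\w)$ for all $\w$.
\end{assumption}

A mini-batch $\mathcal{B}$ consists of $b$ indices drawn uniformly, with or without replacement. Its gradient $\nabla f_{\mathcal{B}}(\w)=\frac1b\sum_{i\in\mathcal{B}}\nabla f(\w;\xi_i)$ has mean $\nabla F(\w)$. Its variance is at most $\sigma^2/b$, because the cross terms between different draws are nonpositive. Smoothness gives $0\le\Delta(\w-\nabla F(\w)/L)\le\Delta(\w)-\|\nabla F(\w)\|^2/(2L)$, that is,
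\begin{align}\label{eq:smooth}
  \|\nabla F(\w)\|^2\le 2L\Delta(\w).
\end{align}
The PL condition enters only through its well-known consequence, quadratic growth.

\begin{lemma}\label{lem:qg}
For all $\w$, $\|\w-\w^*\|^2\le 2\Delta(\w)/\mu$.
\end{lemma}

\citet{zhao} quote this from \citet{karimi}. For completeness we include the known variational argument, which goes back to \citet{ekeland} and \citet{ioffe}; see also \citet{liao}.

\section{SEBS}
This section recalls the algorithm and then treats its training error and its generalization error.

\subsection{SEBS Algorithm}
Each stage calls penalty SGD, written $\textit{pSGD}(\gamma,\tilde\w,\eta,b,C)$. Its inputs are a penalty parameter $\gamma\in(0,\infty]$, a starting point $\tilde\w$, a learning rate $\eta>0$, a batch size $b$ and a gradient budget $C$. It sets $\w_1=\tilde\w$ and $M=C/b$. For $m=1,\ldots,M$, it draws a fresh mini-batch $\mathcal{B}_m$, puts $\g_m=\nabla f_{\mathcal{B}_m}(\w_m)$, and computes
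\begin{align*}
  \w_{m+1}=\mathop{\arg\min}_{\w}\ \g_m^T\w+\frac1{2\eta}\|\w-\w_m\|^2+\frac1{2\gamma}\|\w-\w_1\|^2.
\end{align*}
It returns $\w_\tau$, where $\tau$ is drawn independently and uniformly from $\{2,\ldots,M+1\}$. The stages are chained by
\begin{align}\label{eq:stages}
  \tilde\w_{s+1}=\textit{pSGD}(\gamma,\tilde\w_s,\eta_s,b_s,C_s),\qquad s=1,2,\ldots
\end{align}
SEBS is the case in which $\eta_s$ is constant while $b_s$ and $C_s$ grow by a factor $\rho>1$ per stage.

The update minimizes a quadratic, so it has the closed form
\begin{align}\label{eq:closed}
  \w_{m+1}=(1-\lambda)(\w_m-\eta\g_m)+\lambda\w_1,\qquad \lambda=\frac{\eta}{\gamma+\eta}\le\frac\eta\gamma.
\end{align}
\citet[Appendix A.3]{zhao} use this formula for stability. We use it for convergence.

\subsection{Theoretical Analysis about Training Error}
Between $\w_m$ and $\w_{m+1}$ we insert the point $\y_m=\w_m-\eta\nabla F(\w_m)$ and follow the squared distance to $\w^*$ along
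\begin{align*}
  \w_1\to\y_1\to\w_2\to\y_2\to\cdots\to\w_{M+1}\to\y_{M+1}.
\end{align*}
Each of the $M+1$ moves $\w_m\to\y_m$ lowers it by at least $\alpha\eta\Delta(\w_m)$. This is a deterministic fact about $F$. Each of the $M$ moves $\y_m\to\w_{m+1}$ raises its expectation by at most a constant. This uses only~(\ref{eq:closed}) and the variance bound. Since a squared distance is nonnegative, we get the following lemma.

\begin{lemma}[One-stage training error]\label{lem:stage}
If $\eta\le\alpha/(2L)$, the output of $\textit{pSGD}(\gamma,\tilde\w,\eta,b,C)$ satisfies
\begin{align*}
  \EB\Delta(\w_\tau)\le\Big(\frac1{\alpha M\eta}+\frac1{\alpha\gamma}\Big)\|\tilde\w-\w^*\|^2+\frac{\eta\sigma^2}{\alpha b}.
\end{align*}
\end{lemma}

The usual induction over stages \citep{hazan,yuan,zhao} then gives the main theorem.

\begin{theorem}[{\citealp[Section 3.3]{zhao}}]\label{thm:main}
Let Assumptions~\ref{as:var}--\ref{as:pl} hold. Let $\rho>1$, $\Delta(\tilde\w_1)\le\epsilon_1$, $\epsilon_{s+1}=\epsilon_s/\rho$ and $\theta=32\sigma^2\rho^2/(\alpha^2\mu)$. Run~(\ref{eq:stages}) with
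\begin{align*}
  \frac1\gamma\le\frac{\alpha\mu}{4\rho},\qquad C_s=\frac{\theta}{\epsilon_s},\qquad
  \eta_s=\frac{\sqrt2\,b_s\epsilon_s}{\sigma\sqrt{\mu\theta}}\le\frac{\alpha}{2L}.
\end{align*}
Then $\EB\Delta(\tilde\w_s)\le\epsilon_s$ for every $s\ge1$. In particular, $\EB\Delta(\tilde\w_{S+1})\le\epsilon$ whenever $S\ge\log_\rho(\epsilon_1/\epsilon)$.
\end{theorem}

With $S=\log_\rho(\epsilon_1/\epsilon)$, we recover both complexity bounds of \citet{zhao}:
\begin{itemize}
  \item Every admissible choice of $(\eta_s,b_s)$ uses $\sum_{s\le S}C_s\le\theta/((\rho-1)\epsilon)$ gradient evaluations.
  \item For $\eta_s=\alpha/(2L)$, the batch size is $b_s=2\rho\sigma^2/(L\epsilon_s)$ and the total number of updates is $\frac{16\rho L}{\alpha^2\mu}\log_\rho(\epsilon_1/\epsilon)$.
\end{itemize}

\begin{remark}\label{rem}
If $C_s/b_s$ is not an integer, it may be rounded up, since the bound of Lemma~\ref{lem:stage} decreases with $M$. If $F$ has several optima and Assumption~\ref{as:wqc} holds at each of them, the same proof of Theorem~\ref{thm:main} applies, with $\w^*$ chosen in stage $s$ as an optimum nearest to $\tilde\w_s$.
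\end{remark}

\subsection{Theoretical Analysis about Generalization Error}
This subsection is not needed for Theorem~\ref{thm:main}. Let $\tilde\w_{S+1}$ and $\tilde\w'_{S+1}$ be the outputs on two training sets that differ in one instance, with the same initialization and schedule. Define
\begin{align*}
  \epsilon_{stab}=\sup_\xi\EB[f(\tilde\w_{S+1};\xi)-f(\tilde\w'_{S+1};\xi)].
\end{align*}
A bound on $\epsilon_{stab}$ for all such pairs also bounds the expected generalization error \citep[Theorem 2.2]{hardt}. For smooth Lipschitz losses with values in $[0,1]$, \citet[Section 3.4]{zhao} state a bound equal to $C_S/n$ plus a positive term, which comes from a recursion for the distance between the two runs. We keep only the first step of their argument, the coupling of \citet{hardt}, and observe that about half of the mini-batches are drawn too late to affect the output.

\begin{theorem}\label{thm:stab}
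In the setting of Theorem~\ref{thm:main}, suppose that $f(\w;\xi)\in[0,1]$ for all $\xi$ and all possible outputs $\w$ of the two runs. Then
\begin{align*}
  \epsilon_{stab}\le\frac{4\rho+1}{8(\rho-1)}\cdot\frac{C_S}{n}.
\end{align*}
In particular, $\epsilon_{stab}\le C_S/n$ when $\rho\ge9/4$.
\end{theorem}

The range $\rho\ge9/4$ contains the ratios $4$, $8$ and $12$ used in their experiments. For smaller $\rho$ we do not claim to recover their stability bound. Like theirs, our bound is informative only when $C_S$ is at most of order $n$.

\section{Conclusion}
The convergence theorem for SEBS follows from one expanded square, one convexity inequality and one sum, together with the standard restart argument. Separating the exact gradient step from the noise and the penalty removes the proximal calculus and covers every iterate that the algorithm can return.

\begin{thebibliography}{99}
\bibitem[Alacaoglu et~al.(2025)]{alacaoglu}
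A.~Alacaoglu, Y.~Malitsky, and S.~J. Wright. Towards weaker variance assumptions for stochastic optimization. arXiv:2504.09951, 2025.

\bibitem[Ekeland(1974)]{ekeland}
I.~Ekeland. On the variational principle. \emph{Journal of Mathematical Analysis and Applications}, 47:324--353, 1974.

\bibitem[Gower et~al.(2021)]{gower}
R.~M. Gower, O.~Sebbouh, and N.~Loizou. SGD for structured nonconvex functions: Learning rates, minibatching and interpolation. In \emph{AISTATS}, 2021. arXiv:2006.10311.

\bibitem[Halpern(1967)]{halpern}
B.~Halpern. Fixed points of nonexpanding maps. \emph{Bulletin of the American Mathematical Society}, 73:957--961, 1967.

\bibitem[Hardt et~al.(2016)]{hardt}
M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016. arXiv:1509.01240.

\bibitem[Hazan and Kale(2011)]{hazan}
E.~Hazan and S.~Kale. Beyond the regret minimization barrier: An optimal algorithm for stochastic strongly-convex optimization. In \emph{COLT}, 2011.

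\bibitem[Ioffe(2000)]{ioffe}
A.~D. Ioffe. Metric regularity and subdifferential calculus. \emph{Russian Mathematical Surveys}, 55(3):501--558, 2000.

\bibitem[Jin(2020)]{jin}
J.~Jin. On the convergence of first order methods for quasar-convex optimization. arXiv:2010.04937, 2020.

\bibitem[Karimi et~al.(2016)]{karimi}
H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-{\L}ojasiewicz condition. In \emph{ECML PKDD}, 2016. arXiv:1608.04636.

\bibitem[Liao et~al.(2024)]{liao}
F.-Y. Liao, L.~Ding, and Y.~Zheng. Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods. arXiv:2312.16775, 2024.

\bibitem[Neu and Okolo(2024)]{neu}
G.~Neu and N.~Okolo. Dealing with unbounded gradients in stochastic saddle-point optimization. In \emph{ICML}, 2024.

\bibitem[Yuan et~al.(2019)]{yuan}
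Z.~Yuan, Y.~Yan, R.~Jin, and T.~Yang. Stagewise training accelerates convergence of testing error over SGD. In \emph{NeurIPS}, 2019. arXiv:1812.03934.

\bibitem[Zhao et~al.(2020)]{zhao}
S.-Y. Zhao, Y.-P. Xie, and W.-J. Li. Stagewise enlargement of batch size for SGD-based learning. arXiv:2002.11601, 2020.
\end{thebibliography}

\appendix
\section{SEBS}\label{app}

\subsection{Proof of Lemma~\ref{lem:qg}}
Put $h=\sqrt\Delta$ and fix $0<c<\sqrt{\mu/2}$. The function $\x\mapsto h(\x)+c\|\x-\w\|$ is continuous and coercive, so it has a minimizer $\z$. By the triangle inequality, $h(\x)\ge h(\z)-c\|\x-\z\|$ for all $\x$. If $h(\z)>0$, this forces $\|\nabla h(\z)\|\le c$, whereas Assumption~\ref{as:pl} gives $\|\nabla h(\z)\|=\|\nabla F(\z)\|/(2h(\z))\ge\sqrt{\mu/2}$. Hence $\z$ is an optimum, and comparison with $\x=\w$ gives $c\|\w^*-\w\|\le h(\w)$. Let $c\uparrow\sqrt{\mu/2}$.\qed

\subsection{Proof of Lemma~\ref{lem:stage}}
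Translate so that $\w^*=\mathbf{0}$, and let $\y_m=\w_m-\eta\nabla F(\w_m)$ for $1\le m\le M+1$. By Assumption~\ref{as:wqc}, (\ref{eq:smooth}) and $2L\eta\le\alpha$,
\begin{align}\label{eq:down}
  \|\w_m\|^2-\|\y_m\|^2=2\eta\nabla F(\w_m)^T\w_m-\eta^2\|\nabla F(\w_m)\|^2\ge\alpha\eta\Delta(\w_m).
\end{align}
For $m\le M$ and given $\w_m$, the vector $\w_m-\eta\g_m$ has mean $\y_m$ and variance at most $\eta^2\sigma^2/b$. So~(\ref{eq:closed}) and the convexity of $\|\cdot\|^2$ give
\begin{align}\label{eq:up}
  \EB\|\w_{m+1}\|^2\le\EB\|\w_m-\eta\g_m\|^2+\lambda\|\w_1\|^2
  \le\EB\|\y_m\|^2+\frac{\eta^2\sigma^2}{b}+\frac\eta\gamma\|\w_1\|^2.
\end{align}
Sum~(\ref{eq:down}) over $1\le m\le M+1$, drop the term $-\|\y_{M+1}\|^2$, and apply~(\ref{eq:up}):
\begin{align*}
  \alpha\eta\sum_{m=1}^{M+1}\EB\Delta(\w_m)
  &\le\|\w_1\|^2+\sum_{m=1}^M\EB\big[\|\w_{m+1}\|^2-\|\y_m\|^2\big]\\
  &\le\|\w_1\|^2+M\Big(\frac{\eta^2\sigma^2}{b}+\frac\eta\gamma\|\w_1\|^2\Big).
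\end{align*}
Since $\Delta(\w_1)\ge0$, the left side is at least $\alpha\eta M\,\EB\Delta(\w_\tau)$. Divide by $\alpha\eta M$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
Write $M_s=C_s/b_s$. Substituting the value of $\theta$ into the schedule gives
\begin{align}\label{eq:schedule}
  \frac{\eta_s\sigma^2}{\alpha b_s}=\frac{\epsilon_s}{4\rho},\qquad \frac1{\alpha M_s\eta_s}=\frac{\mu}{8\rho}.
\end{align}
Apply Lemma~\ref{lem:stage} conditionally on $\tilde\w_s$, and then Lemma~\ref{lem:qg}:
\begin{align*}
  \EB\Delta(\tilde\w_{s+1})\le\Big(\frac\mu{8\rho}+\frac\mu{4\rho}\Big)\frac2\mu\,\EB\Delta(\tilde\w_s)+\frac{\epsilon_s}{4\rho}
  =\frac{3\,\EB\Delta(\tilde\w_s)+\epsilon_s}{4\rho}.
\end{align*}
If $\EB\Delta(\tilde\w_s)\le\epsilon_s$, the right side is at most $\epsilon_{s+1}$, so the first claim follows by induction. The second follows from $\epsilon_{S+1}=\epsilon_1\rho^{-S}$.\qed

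\subsection{Proof of Theorem~\ref{thm:stab}}
Give both runs the same mini-batch indices and the same output indices $\tau_s$. In stage $s$, only the first $\tau_s-1$ mini-batches affect the output. Their expected number is $(M_s+1)/2$, and each contains the differing index with probability at most $b_s/n$, independently of $\tau_s$. If none of them contains it in any stage, the two outputs coincide. Otherwise the two losses differ by at most $1$. A union bound gives
\begin{align*}
  \epsilon_{stab}\le\sum_{s=1}^S\frac{b_s(M_s+1)}{2n}=\frac1{2n}\sum_{s=1}^S\Big(1+\frac1{M_s}\Big)C_s.
\end{align*}
Inequality~(\ref{eq:down}) holds at every point $\w$. With Lemma~\ref{lem:qg} it gives $\alpha\eta_s\Delta(\w)\le\|\w-\w^*\|^2\le2\Delta(\w)/\mu$. Taking $\w\ne\w^*$ shows that $\alpha\mu\eta_s\le2$, so $M_s\ge4\rho$ by~(\ref{eq:schedule}). Since $\sum_{s\le S}C_s\le\rho C_S/(\rho-1)$, we conclude that
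\[
  \epsilon_{stab}\le\frac1{2n}\Big(1+\frac1{4\rho}\Big)\frac{\rho C_S}{\rho-1}=\frac{4\rho+1}{8(\rho-1)}\cdot\frac{C_S}{n}.
\]
The coefficient of $C_S/n$ is at most $1$ exactly when $\rho\ge9/4$.\qed

\end{document}
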